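# Topological Structure and Error Bounds on Regularly Pseudomonotone Vector Variational Inequalities via Variable Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution sets of a vector variational inequality are studied when pseudomonotonicity is required of each component, but not of the weighted sums. The components are assumed to be *regularly pseudomonotone*. This first-order condition holds for continuous monotone maps and, on sets with interior points, for locally Lipschitz pseudomonotone maps without zeros. If the weak Pareto solution set is nonempty and bounded, it is shown to have trivial shape, and to be contractible for semialgebraic data. If, in addition, the strong form of the condition holds, the graph of the scalarized solution mapping is bi-Lipschitz homeomorphic to a simplex, and the proper Pareto, Pareto, and weak Pareto solution sets are contractible and locally contractible. The strong form covers all strongly pseudomonotone $C^1$ maps on an open convex set containing the constraint set. Under this form and for a compact constraint set, the square-root error bound for the regularized gap function is realized by a continuous retraction onto the weak Pareto solution set.

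## 1. Introduction

The vector variational inequality (VVI, for short) goes back to Giannessi [1]. It asks for the points of a convex set at which $p$ vector fields $F_1,\dots,F_p$ have no common direction of improvement. Three questions about its solution sets recur: what they look like, how they move with the data, and how far an approximate solution is from them.

Scalarization is the usual route to all three. The weak Pareto solutions are the solutions of the scalar problems for the sums $\sum_i\xi_iF_i$, with $\xi$ in the unit simplex. When each scalar problem has a unique solution, or a convex solution set, properties of the simplex pass to the VVI. This gives path connectedness for strongly monotone Lipschitz problems [2] and connectedness of bounded solution sets for monotone problems [3–5].

Pseudomonotonicity, however, is not preserved by addition. For this reason the connectedness theorems of Zhong, Wang, and Fan [6] assume that every weighted sum is pseudomonotone. So do the first continuity theorem and the first error bound of Zuo, Wei, and Chen [7], in the strict and strong senses, respectively. Examples 7–9 of [7] show that this is a real restriction. The error bounds obtained there under componentwise assumptions require a common solution of the $p$ scalar problems, which reduces the solution set to one point.

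Much more is known in vector optimization. Efficient sets of strictly quasiconcave maximization problems are contractible [8, 9]. Following an assertion of Smale [10], Pareto sets of strongly convex problems have been shown to be continuous images of a simplex, and to be simplices under a rank condition [11, 12]. These proofs use the objective functions. A pseudomonotone map need not be proportional to a gradient; in economic terms, it obeys the weak axiom of revealed preference but need not come from a transitive preference [13]. Thus neither weighted sums nor level sets are available.

We show that the simplex is nevertheless still present. Suppose that each $F_i$ is regularly pseudomonotone (Definition 3) and that the weak Pareto solution set $W$ is nonempty and bounded.

1. The set $W$ has trivial shape, and it is contractible if the data are semialgebraic (Theorems 16 and 18). It need not be path connected in general (Example 17).
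2. If each $F_i$ is regularly strongly pseudomonotone, then the pairs $(\xi,x)$ such that $x$ solves the problem with weights $\xi$ form a bi-Lipschitz copy of the simplex. The proper Pareto, Pareto, and weak Pareto solution sets are then contractible and locally contractible, for polyhedral and nonpolyhedral constraints alike (Theorems 10, 14, and 18).
3. In the latter case, if the constraint set is compact, there is a retraction $R$ onto $W$ with $\|R(x)-x\|\le C\sqrt{\phi_\alpha(x)}$, where $\phi_\alpha$ is the regularized gap function (Theorem 14).

To our knowledge, these are the first contractibility results for VVIs under componentwise pseudomonotonicity. Regularity is an additional assumption. It is automatic in the cases listed in Proposition 5, but we do not settle the case of arbitrary continuous pseudomonotone maps.

The proof deforms a trivial problem into the given one and lets the weights change along the way. At each step they are multiplied by exponential factors that make the scalarized operator strongly monotone near the current point. These factors are a local, nonintegrable version of the classical convexification of a function by an increasing transformation (see [14]). The stepwise transport is modelled on Ehresmann's fibration theorem. A precedent for a solution graph that is homeomorphic to its parameter space, although folded over it, is the structure theorem of Kohlberg and Mertens [16].

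Section 2 introduces the problems and regular pseudomonotonicity. Section 3 constructs the deformation and proves the structure and continuity results. Section 4 treats error bounds and contractibility, and Section 5 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $F_1,\dots,F_p:K\to\mathbb R^n$ be continuous. Write $F(x)(v):=(\langle F_1(x),v\rangle,\dots,\langle F_p(x),v\rangle)$. The Pareto and weak Pareto solution sets are
$$
\begin{aligned}
S&:=\{x\in K: F(x)(y-x)\notin-\mathbb R^p_+\setminus\{0\}\ \ \forall y\in K\},\\
W&:=\{x\in K: F(x)(y-x)\notin-\operatorname{int}\mathbb R^p_+\ \ \forall y\in K\}.
\end{aligned}
$$

For a map $H$ on a convex set $X$, a point $x\in X$ *solves* $\mathrm{VI}(H,X)$ if $\langle H(x),y-x\rangle\ge0$ for all $y\in X$. A solution exists when $H$ is continuous and $X$ is nonempty and compact, and it is unique when $H$ is strongly monotone [19]. A solution on the intersection of $X$ with a closed ball is a solution on $X$ if it lies in the open ball.

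Let $\Sigma$ be the unit simplex of $\mathbb R^p$ and $\Sigma^+$ its relative interior. Put $f_\xi:=\sum_i\xi_iF_i$ and
$$
E:=\{(\xi,x)\in\Sigma\times K: x\text{ solves }\mathrm{VI}(f_\xi,K)\}.
$$
The set of proper Pareto solutions is $P:=\{x:(\xi,x)\in E\text{ for some }\xi\in\Sigma^+\}$.

**Lemma 1** (see [2, 17]). *One has $P\subset S\subset W=\{x:(\xi,x)\in E\text{ for some }\xi\in\Sigma\}$, and $W$ is closed. If $K$ is polyhedral, then $P=S$.*

Fix $\alpha>0$. The regularized gap function of Charitha and Dutta is defined by
$$
f_\alpha(x,\xi):=\max_{y\in K}\Big\{\langle f_\xi(x),x-y\rangle-\frac\alpha2\|y-x\|^2\Big\},\qquad
\phi_\alpha(x):=\min_{\xi\in\Sigma}f_\alpha(x,\xi).
\tag{1}
$$

**Lemma 2** (see [18]). *The functions $f_\alpha$ and $\phi_\alpha$ are continuous and nonnegative on $K\times\Sigma$ and $K$, respectively. The function $f_\alpha$ is convex in $\xi$, and the zero set of $\phi_\alpha$ is $W$.*

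A map $H$ is *pseudomonotone* if $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle\ge0$. It is *strongly pseudomonotone* with modulus $c>0$ if the same premise implies $\langle H(y),y-x\rangle\ge c\|y-x\|^2$.

For a differentiable map on an open set, pseudomonotonicity forces $\langle DH(x)v,v\rangle\ge0$ whenever $\langle H(x),v\rangle=0$ (see [15]). We shall require that this inequality deteriorate at most linearly as $\langle H(x),v\rangle$ moves away from zero. Put
$$
D_+H(x;v):=\liminf_{t\downarrow0}\frac{\langle H(x+tv)-H(x),v\rangle}{t}.
$$

**Definition 3.** Let $\kappa,c\ge0$. A continuous map $H$ is *$(\kappa,c)$-regular* on a convex set $X$ if
$$
D_+H(x;v)\ge c\|v\|^2-\kappa\|v\|\,|\langle H(x),v\rangle|,\qquad x\in X,\ v\in X-x.
\tag{2}
$$
It is *regularly pseudomonotone* on $K$ if on each bounded convex subset of $K$ it is $(\kappa,0)$-regular for some $\kappa$. It is *regularly strongly pseudomonotone* on $K$ if on each such subset it is $(\kappa,c)$-regular for some $\kappa$ and some $c>0$.

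Both sides of (2) are positively homogeneous of degree two in $v$. We shall often use the fact that a continuous function on an interval is nondecreasing if its lower right Dini derivative is nonnegative.

**Remark 4.** A $(\kappa,c)$-regular map is pseudomonotone. Indeed, let $v=y-x$ and $g(t)=\langle H(x+tv),v\rangle$, and suppose that $g(0)\ge0$. By (2), $e^{-\kappa\|v\|t}g(t)$ is nondecreasing on every interval on which $g\le0$, so $g$ cannot become negative. Then (2), applied to $e^{\kappa\|v\|t}g(t)$, gives $g(1)\ge ce^{-\kappa\|v\|}\|v\|^2$. In particular, $H$ is strongly pseudomonotone on bounded sets if $c>0$.

**Proposition 5.**

*(a) A continuous (strongly) monotone map is regularly (strongly) pseudomonotone. Both regularity properties are preserved under multiplication by a positive locally Lipschitz function.*

*(b) Let $\operatorname{int}K\neq\emptyset$, and let $H$ be locally Lipschitz and (strongly) pseudomonotone on $K$. Suppose that $H$ has no zeros or, more generally, is (strongly) monotone on a neighborhood in $K$ of each of its zeros. Then $H$ is regularly (strongly) pseudomonotone on $K$.*

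*(c) A strongly pseudomonotone $C^1$ map on an open convex set containing $K$ is regularly strongly pseudomonotone on $K$.*

*Proof.* (a) For monotone maps, take $\kappa=0$. If $\lambda>0$ has Lipschitz constant $L$, then
$$
D_+(\lambda H)(x;v)\ge\lambda(x)D_+H(x;v)-L\|v\|\,|\langle H(x),v\rangle|,
$$
and $\lambda$ is bounded away from zero on bounded subsets of $K$.

(b) Let $X$ be the intersection of $K$ with a closed ball so large that $\operatorname{int}X\ne\emptyset$, and let $L$ be a Lipschitz constant of $H$ on $X$. Cover the zeros of $H$ in $X$ by finitely many relatively open sets on which $H$ is (strongly) monotone. Let $c$ be the least of all the moduli involved, with $c=0$ in the plain case. On these sets (2) holds with $\kappa=0$. On the rest of $X$ we have $\|H\|\ge\gamma$ for some $\gamma>0$.

Take $x\in\operatorname{int}X$ with $\|H(x)\|\ge\gamma$, and let $v'$ be the orthogonal projection of $v$ onto $H(x)^\perp$. Then $\|v-v'\|\le|\langle H(x),v\rangle|/\gamma$. For small $t>0$, pseudomonotonicity gives
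$$
\langle H(x+tv')-H(x),v'\rangle\ge ct\|v'\|^2 .
$$
Replacing $v'$ by $v$ changes the left side by at most $2Lt\|v\|\|v-v'\|$. Also $\|v'\|^2\ge\|v\|^2-\|v\|\|v-v'\|$. Hence (2) holds on $\operatorname{int}X$ with $\kappa=(2L+c)/\gam$, where $\gam:=\gamma$.

It follows that, for $x,x+v\in\operatorname{int}X$ and $g(t)=\langle H(x+tv),v\rangle$, the function
$$
g(t)-c\|v\|^2t+\kappa\|v\|\int_0^t|g(u)|\,du
$$
is nondecreasing on $[0,1]$. By continuity this remains true for $x,x+v\in X$, which gives (2) on $X$.

(c) At a zero $x$ of $H$, strong pseudomonotonicity gives $\langle DH(x)v,v\rangle\ge c\|v\|^2$ for all $v$. Thus $H$ is strongly monotone near $x$. Apply (b) to a small compact convex neighborhood of any compact convex subset of $K$. ∎

The weighted sums of regular maps can behave badly.

**Example 6.** Let $K=[-1,1]$, $F_1(x)=2+x^3-x$, and $F_2(x)=-2$. Neither map vanishes on $K$, and both are regularly strongly pseudomonotone. For $\xi=(1/2,1/2)$, the solution set of $\mathrm{VI}(f_\xi,K)$ is $\{-1,0,1\}$. Hence $f_\xi$ is not pseudomonotone, and $E$ is folded over $\Sigma$. The components in [7, Examples 7–9] are also regularly pseudomonotone, by Proposition 5(b).

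Finally, a nonempty compact subset of $\mathbb R^n$ has *trivial shape* if it can be contracted to a point within each of its neighborhoods. Such a set is connected and has the Čech cohomology of a point [20].

## 3. Continuity and Structure Results

In this section the maps depend on a parameter $\mu\in\Omega$, and the sets defined above are denoted by $E(\mu)$, $P(\mu)$, $S(\mu)$, and $W(\mu)$. The nonparametric case is that of a one-point set $\Omega$. We make the following assumption.

**(A)** The set $K$ is compact, and $\Omega$ is a nonempty compact subset of a Euclidean space. The maps $F_i$ are continuous on $K\times\Omega$. There are $\kappa>0$ and $c\ge0$ such that every $F_i(\cdot,\mu)$ is $(\kappa,c)$-regular on $K$.

The usual Tikhonov term may destroy pseudomonotonicity [21], so we use an exponential one. For $\theta=(x,\mu)\in K\times\Omega$ and $s\in[0,1]$, put
$$
\psi_x(y):=e^{\kappa^2\|y-x\|^2/4}(y-x),\qquad
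G_i(y;\theta,s):=sF_i(y,\mu)+(1-s)\psi_x(y).
\tag{3}
$$
Let $E_s(\theta)$ be the set of all $(\xi,y)\in\Sigma\times K$ such that $y$ solves $\mathrm{VI}(\sum_i\xi_iG_i(\cdot;\theta,s),K)$. Then
$$
E_0(\theta)=\Sigma\times\{x\},\qquad E_1(\theta)=E(\mu).
$$

**Lemma 7.** *Under (A), each $G_i(\cdot;\theta,s)$ is $(\kappa,\ sc+(1-s)/2)$-regular on $K$.*

*Proof.* Since $\|v\|^2/2+\kappa^2a^2/2\ge\kappa\|v\||a|$ for every real $a$,
$$
\begin{aligned}
\langle D\psi_x(y)v,v\rangle
&=e^{\kappa^2\|y-x\|^2/4}\Big(\|v\|^2+\frac{\kappa^2}{2}\langle y-x,v\rangle^2\Big)\\
&\ge\frac12\|v\|^2+\kappa\|v\|\,|\langle\psi_x(y),v\rangle|.
\end{aligned}
$$
Add $1-s$ times this inequality to $s$ times (2), and use
$$
s|\langle F_i,v\rangle|-(1-s)|\langle\psi_x,v\rangle|\le|\langle G_i,v\rangle|.\qquad∎
$$

**Lemma 8.** *Let $G$ be $(\kappa,\bar c)$-regular on a convex set $X$, where $\kappa,\bar c>0$, and put $M:=2\kappa^2/\bar c$. Let $\ell$ be a $C^1$ function on $\mathbb R^n$ such that*
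$$
\|\nabla\ell-G\|\le\kappa/M\quad\text{and}\quad e^{M\ell}\ge1/2\quad\text{on }X.
$$
*Then $e^{M\ell}G$ is strongly monotone on $X$ with modulus $\bar c/4$.*

*Proof.* Let $z\in X$, $v\in X-z$, and $g=\langle G(z),v\rangle$. Then $M\langle\nabla\ell(z),v\rangle g\ge Mg^2-\kappa\|v\||g|$. The product rule and (2) give
$$
\begin{aligned}
D_+(e^{M\ell}G)(z;v)
&\ge e^{M\ell(z)}\big(\bar c\|v\|^2-2\kappa\|v\||g|+Mg^2\big)\\
&\ge e^{M\ell(z)}\Big(\bar c-\frac{\kappa^2}{M}\Big)\|v\|^2\ \ge\ \frac{\bar c}{4}\|v\|^2 .
\end{aligned}
$$
The Dini derivative criterion, applied along segments, completes the proof. ∎

We measure changes of the data by
$$
d(\mu,\tilde\mu):=\|\mu-\tilde\mu\|+\max_{i,\ y\in K}\|F_i(y,\mu)-F_i(y,\tilde\mu)\|,
\qquad d(\theta,\tilde\theta):=\|x-\tilde x\|+d(\mu,\tilde\mu).
$$
The letter $C$ denotes constants that depend only on the family of problems, on $\alpha$, and on the number $\bar s$ below. The next lemma is the main step.

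**Lemma 9.** *Suppose that (A) holds. Let $\bar s\in(0,1]$, with $\bar s<1$ if $c=0$. There is a map $\Phi=(\omega,Y):\Sigma\times K\times\Omega\to\Sigma\times K$ with the following properties.*

*(i) For each $\theta$, the map $\Phi(\cdot,\theta)$ is a bi-Lipschitz homeomorphism of $\Sigma$ onto $E_{\bar s}(\theta)$. The vectors $\omega(\xi,\theta)$ and $\xi$ have the same support.*

*(ii) $\|\Phi(\xi,\theta)-\Phi(\tilde\xi,\tilde\theta)\|\le C\big(\|\xi-\tilde\xi\|+d(\theta,\tilde\theta)\big)$. In particular, $\Phi$ is continuous.*

*Proof.* *Step 1: choice of constants.* By Lemma 7, the maps $G_i(\cdot;\theta,s)$ with $s\le\bar s$ are all $(\kappa,\bar c)$-regular for one $\bar c>0$. Put $M=2\kappa^2/\bar c$ and $m=\bar c/4$. By the Weierstrass theorem there are polynomial maps $Q_i(y;\theta,s)$ with
$$
\|Q_i-G_i\|\le\frac{\kappa}{2M}\quad\text{on }K\times(K\times\Omega)\times[0,\bar s].
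$$
For $s,s'\in[0,\bar s]$, define
$$
\ell_i(y,z):=\Big\langle Q_i\Big(\frac{y+z}{2};\theta,\frac{s+s'}{2}\Big),\,z-y\Big\rangle .
$$
This function is symmetric in $(s,s')$ and antisymmetric in $(y,z)$.

As $\|z-y\|+|s-s'|\to0$, both $\ell_i(y,z)$ and $\nabla_z\ell_i(y,z)-Q_i(z;\theta,s')$ tend to zero uniformly. Hence there is $\rho>0$ such that
$$
\|\nabla_z\ell_i(y,z)-G_i(z;\theta,s')\|\le\kappa/M,\qquad e^{M\ell_i(y,z)}\ge1/2
\tag{4}
$$
for all $\theta$ and all $y,z\in K$, provided that $\|z-y\|\le\rho$ and $|s-s'|\le\rho$.

Let $\Lambda$ be an upper bound for all the numbers $\|F_i(y,\mu)-\psi_x(y)\|$. Choose an integer $N$ so large that $\tau:=\bar s/N$ satisfies $\tau\le\rho$ and $\Lambda\tau/m\le\rho/2$.

*Step 2: a bijection between neighboring problems.* Fix $\theta$ and let $|s-s'|=\tau$. Call $(\xi,y)\in E_s(\theta)$ and $(\xi',z)\in E_{s'}(\theta)$ *linked* if $\|z-y\|\le\rho$ and
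$$
\xi_i'=\frac{\xi_ie^{M\ell_i(y,z)}}{\sum_j\xi_je^{M\ell_j(y,z)}},\qquad i=1,\dots,p.
\tag{5}
$$
Since $\ell_i(z,y)=-\ell_i(y,z)$, this relation is symmetric. Linked weights have the same support.

Given $(\xi,y)\in E_s(\theta)$, consider
$$
T(z):=\sum_i\xi_ie^{M\ell_i(y,z)}G_i(z;\theta,s'),\qquad
K_y:=\{z\in K:\|z-y\|\le\rho\}.
\tag{6}
$$
By (4) and Lemma 8, $T$ is strongly monotone on $K_y$ with modulus $m$. Let $z$ be the unique solution of $\mathrm{VI}(T,K_y)$. Using $\ell_i(y,y)=0$ and $(\xi,y)\in E_s(\theta)$, we get
$$
\begin{aligned}
m\|z-y\|^2&\le-\langle T(y),z-y\rangle\\
&\le\sum_i\xi_i\langle G_i(y;\theta,s)-G_i(y;\theta,s'),z-y\rangle\le\Lambda\tau\|z-y\|.
\end{aligned}
$$
Thus $\|z-y\|\le\rho/2$, and therefore $z$ solves $\mathrm{VI}(T,K)$. With $\xi'$ given by (5), the pair $(\xi',z)$ belongs to $E_{s'}(\theta)$ and is linked to $(\xi,y)$.

Conversely, the second coordinate of any pair linked to $(\xi,y)$ solves $\mathrm{VI}(T,K_y)$. So $(\xi,y)$ has exactly one partner. The same argument applies with $s$ and $s'$ interchanged. Hence linking is a bijection of $E_s(\theta)$ onto $E_{s'}(\theta)$.

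*Step 3: Lipschitz estimates.* Let $(\tilde\xi,\tilde y)\in E_s(\tilde\theta)$ be a second pair, with operator $\tilde T$ and partner $(\tilde\xi',\tilde z)$. Put
$$
\delta=\|\xi-\tilde\xi\|+\|y-\tilde y\|+d(\theta,\tilde\theta).
$$
If $\|y-\tilde y\|\le\rho/2$, then $\tilde z\in K_y$. The two variational inequalities on $K$ give
$$
m\|z-\tilde z\|^2\le\langle T(z)-T(\tilde z),z-\tilde z\rangle
\le\langle\tilde T(\tilde z)-T(\tilde z),z-\tilde z\rangle\le C\delta\|z-\tilde z\|.
$$
The last step holds because the $\ell_i$ are polynomials, the $G_i$ are bounded, and the two operators are evaluated at the same point. Together with (5), this yields
$$
\|z-\tilde z\|+\|\xi'-\tilde\xi'\|\le C\delta.
$$
If $\|y-\tilde y\|>\rho/2$, the same estimate holds because $\Sigma\times K$ is bounded. By symmetry it also holds for the inverse bijection.

Finally, let $\Phi(\cdot,\theta)$ be the map $\xi\mapsto(\xi,x)\in E_0(\theta)$, followed by the $N$ bijections $E_{k\tau}(\theta)\to E_{(k+1)\tau}(\theta)$, $k=0,\dots,N-1$. Steps 2 and 3 give (i) and (ii). ∎

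**Theorem 10.** *Suppose that (A) holds with $c>0$. There is a map $h:\Sigma\times\Omega\to\Sigma\times K$ such that each $h(\cdot,\mu)$ is a bi-Lipschitz homeomorphism of $\Sigma$ onto $E(\mu)$ that preserves the supports of the weights. Its second component $\sigma$ satisfies*
$$
\|\sigma(\xi,\mu)-\sigma(\tilde\xi,\tilde\mu)\|\le C\big(\|\xi-\tilde\xi\|+d(\mu,\tilde\mu)\big),
\tag{7}
$$
$$
W(\mu)=\sigma(\Sigma,\mu),\qquad P(\mu)=\sigma(\Sigma^+,\mu).
\tag{8}
$$
*For every nonempty $I\subset\{1,\dots,p\}$, the face of $\Sigma$ supported on $I$ is mapped by $\sigma(\cdot,\mu)$ onto the weak Pareto solution set of the subproblem with components $F_i$, $i\in I$.*

*If each $x\in W(\mu)$ has only one weight $\xi$ with $(\xi,x)\in E(\mu)$, then $\sigma(\cdot,\mu)$ is a homeomorphism of $\Sigma$ onto $W(\mu)$.*

*Proof.* Fix $x_0\in K$, take $\bar s=1$ in Lemma 9, and put $h(\xi,\mu)=\Phi(\xi,x_0,\mu)$. This gives the first assertion and (7). Formula (8) and the assertion on faces follow from Lemma 1 and the preservation of supports. In the last case, $\sigma(\cdot,\mu)$ is a continuous bijection between compact sets. ∎

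In [7], a representation of the form (8) comes from taking the unique solution of the problem with weights $\xi$. Theorem 10 provides it even when, as in Example 6, that problem has several solutions.

**Corollary 11.** *Suppose that (A) holds with $c>0$. Then $W(\mu)=\operatorname{cl}P(\mu)$. For each of the mappings $P$, $S$, and $W$, the Hausdorff distance between its values at $\mu$ and $\tilde\mu$ is at most $Cd(\mu,\tilde\mu)$. Every point of the graph of $W$ (resp., $P$) lies on a continuous selection of $W$ (resp., $P$) defined on all of $\Omega$.*

*Proof.* Use (7), (8), and $P(\mu)\subset S(\mu)\subset W(\mu)$. The selections are the maps $\sigma(\xi,\cdot)$. ∎

**Example 12.** Hausdorff continuity of $S$ cannot be replaced by upper semicontinuity in the sense of Berge. Let $K=[-1,1]$, $\Omega=[-1/2,1/2]$, $F_1(x,\mu)=x-\mu$, and $F_2(x,\mu)=x-1$. Then $S(\mu)=(\mu,1)$. The open set $(0,1)$ contains $S(0)$, but it contains no $S(\mu)$ with $\mu<0$. This example also shows that the upper semicontinuity part of [7, Theorem 16] does not hold as stated.

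## 4. Gap Functions, Error Bounds, and Contractibility

So far the center $x$ of the regularization has been kept fixed. We now let it vary, and choose the initial weights by means of the gap function. Under (A), the functions in (1) are jointly continuous in their arguments and in $\mu$.

**Lemma 13.** *Under the assumptions of Lemma 9, there is a continuous map $r:K\times\Omega\times[0,\infty)\to K$ such that*
$$
\|r(x,\mu,t)-x\|\le C\sqrt{\phi_\alpha(x,\mu)+t}.
\tag{9}
$$
*Whenever $\phi_\alpha(x,\mu)+t>0$, there is $\eta\in\Sigma^+$ with $(\eta,r(x,\mu,t))\in E_{\bar s}(x,\mu)$.*

*Proof.* We omit $\mu$ from the notation. We first show that the map of Lemma 9 satisfies
$$
\|Y(\xi,x)-x\|\le C\sqrt{f_\alpha(x,\xi)}.
\tag{10}
$$
Let $(\xi^k,y^k)$, $0\le k\le N$, be the chain of linked pairs that starts at $(\xi,x)$. Put
$$
a_k:=\|y^k-x\|+\|\xi^k-\xi\|.
$$
Suppose first that $a_k\le\rho$. Let $T$ be the operator (6) used in the next step, and write $z=y^{k+1}$ and $s'=(k+1)\tau$. Since $\psi_x(x)=0$ and $|\ell_i(y^k,x)|\le Ca_k$, we have $\|T(x)-s'f_\xi(x)\|\le Ca_k$. Both $x$ and $z$ lie in $K_{y^k}$, so
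$$
m\|z-x\|^2\le\langle T(x),x-z\rangle\le s'\langle f_\xi(x),x-z\rangle+Ca_k\|z-x\|.
$$
Put $\beta=\min\{1,m/\alpha\}$. Testing (1) at $x+\beta(z-x)$ gives
$$
\langle f_\xi(x),x-z\rangle\le\frac{f_\alpha(x,\xi)}{\beta}+\frac m2\|z-x\|^2 .
$$
Hence $\|z-x\|\le C\big(\sqrt{f_\alpha(x,\xi)}+a_k\big)$. By (5), $\|\xi^{k+1}-\xi^k\|\le C\|z-y^k\|$. Therefore
$$
a_{k+1}\le C\big(\sqrt{f_\alpha(x,\xi)}+a_k\big).
$$
If $a_k>\rho$, this inequality holds because $\Sigma\times K$ is bounded. As $a_0=0$ and $N$ is fixed, (10) follows.

Minimizers of $f_\alpha(x,\cdot)$ need not depend continuously on $x$, so we regularize them. For $u>0$, let $\xi_u(x)$ be the unique minimizer of $f_\alpha(x,\xi)+u\|\xi\|^2$ over $\Sigma$. By uniqueness and compactness, it is jointly continuous in $(x,\mu,u)$. Moreover, $f_\alpha(x,\xi_u(x))\le\phi_\alpha(x)+u$. With $e=(1/p,\dots,1/p)$, put
$$
\zeta_u(x):=\frac{\xi_u(x)+ue}{1+u}\in\Sigma^+.
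$$
By convexity, $f_\alpha(x,\zeta_u(x))\le\phi_\alpha(x)+Cu$.

Now take $u=\phi_\alpha(x)+t$. Define $r(x,t):=Y(\zeta_u(x),x)$ if $u>0$, and $r(x,t):=x$ if $u=0$. Then (10) gives (9). The map $r$ is continuous where $u>0$, and (9) gives continuity where $u=0$. The last assertion follows from Lemma 9(i). ∎

**Theorem 14.** *Suppose that (A) holds with $c>0$.*

*(i) There is a continuous map $R:K\times\Omega\to K$ such that each $R(\cdot,\mu)$ is a retraction of $K$ onto $W(\mu)$, and*
$$
\operatorname{dist}(x,S(\mu))=\operatorname{dist}(x,W(\mu))\le\|R(x,\mu)-x\|\le C\sqrt{\phi_\alpha(x,\mu)}.
$$

*(ii) Every set $A$ with $P(\mu)\subset A\subset W(\mu)$ is contractible and locally contractible. This applies in particular to $P(\mu)$, $S(\mu)$, and $W(\mu)$.*

*Proof.* Take $\bar s=1$ in Lemma 13. Then $r(x,\mu,t)\in P(\mu)$, unless $t=0$ and $x\in W(\mu)$, in which case $r(x,\mu,t)=x$. Hence (i) holds with $R(x,\mu)=r(x,\mu,0)$. The two distances agree by Corollary 11.

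For (ii), let $x,x'\in A$ and $u\in[0,1]$, and put
$$
\lambda(x,x',u):=r\big((1-u)x+ux',\ \mu,\ u(1-u)\|x-x'\|^2\big).
$$
This map is continuous and satisfies
$$
\lambda(x,x',0)=x,\qquad\lambda(x,x',1)=x',\qquad\lambda(x',x',u)=x'.
$$
All its other values lie in $P(\mu)\subset A$. So, for any $x'\in A$, the homotopy $\lambda(\cdot,x',\cdot)$ contracts $A$ to $x'$ and keeps $x'$ fixed. Since $[0,1]$ is compact, it contracts a sufficiently small neighborhood of $x'$ within any prescribed neighborhood. ∎

**Remark 15.** Theorem 14(i) needs neither the assumption on all weighted sums in [7, Theorem 31] nor the common solution in [7, Theorem 34], and it selects the nearby solution continuously. In return, it uses regularity and compactness, and its constant is not explicit.

We now drop the strong form of the assumption.

**Theorem 16.** *Let $K$ be compact, and let each $F_i$ be regularly pseudomonotone on $K$. For every open neighborhood $U$ of $W$ there is a continuous map $R_U:K\to U$ that fixes each point of $W$. Consequently, $W$ has trivial shape.*

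*If $W$ is a retract of one of its neighborhoods, then it is a retract of $K$ and hence contractible. This is the case when $K$ and the $F_i$ are semialgebraic.*

*Proof.* The set $W$ is nonempty and compact, and (A) holds with $c=0$ and a one-point set $\Omega$. For $\varepsilon\in(0,1/2]$, apply Lemma 13 with $\bar s=1-\varepsilon$, and put $R_\varepsilon=r(\cdot,0)$. By (9), $R_\varepsilon$ fixes each point of $W$.

If $x\notin W$, then $y=R_\varepsilon(x)$ solves $\mathrm{VI}((1-\varepsilon)f_\eta+\varepsilon\psi_x,K)$ for some $\eta\in\Sigma$. The number $\Psi:=\max_{x,y\in K}\|\psi_x(y)\|$ does not depend on $\varepsilon$, and
$$
\langle f_\eta(y),y-z\rangle\le2\varepsilon\Psi\|y-z\|,\qquad z\in K.
$$
Therefore
$$
\phi_\alpha(R_\varepsilon(x))\le2\varepsilon^2\Psi^2/\alpha,\qquad x\in K.
$$
By Lemma 2, $\phi_\alpha$ is bounded away from zero on the compact set $K\setminus U$. Thus $R_U:=R_\varepsilon$ maps $K$ into $U$ when $\varepsilon$ is small. For fixed $x_0\in W$, the homotopy $R_U((1-u)x+ux_0)$ contracts $W$ within $U$.

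If $\pi:U\to W$ is a retraction, then $\pi\circ R_U$ retracts $K$ onto $W$. For semialgebraic data, $W$ is semialgebraic by the Tarski–Seidenberg theorem. A compact semialgebraic set is homeomorphic to a finite simplicial complex [22, Theorem 9.2.1], and is therefore a neighborhood retract. ∎

In general, trivial shape cannot be improved to contractibility, even for constant components.

**Example 17.** Let $\Gamma$ be the closure in $\mathbb R^3$ of
$$
\{(t,(1-t)^2,\sin(1/t)):0<t\le1\}.
$$
Let $K=\operatorname{conv}\Gamma$, $F_1=(1,0,0)$, and $F_2=(0,1,0)$. For each $\xi\in\Sigma$, the function $\xi_1t+\xi_2(1-t)^2$ has a unique minimizer in $[0,1]$, and every $t\in[0,1]$ arises in this way. The part of $\Gamma$ over this minimizer is a point or, for $t=0$, a segment. It is convex, so it is the solution set of $\mathrm{VI}(f_\xi,K)$. Hence $W=\Gamma$, a topologist's sine curve, which is not path connected.

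For the topological conclusions, compactness of $K$ can be replaced by boundedness of the solution set.

**Theorem 18.** *Let $K$ be closed and convex, let each $F_i$ be regularly pseudomonotone on $K$, and suppose that $W$ is nonempty and bounded.*

*(i) The set $W$ has trivial shape. It is contractible if $K$ and the $F_i$ are semialgebraic.*

*(ii) If each $F_i$ is regularly strongly pseudomonotone, then there is a support-preserving bi-Lipschitz homeomorphism of $\Sigma$ onto $E$, and $P$, $S$, and $W$ are contractible and locally contractible.*

*Proof.* Choose $b$ such that $\|x\|\le b$ on $W$. Let $K_1=\{x\in K:\|x\|\le b+1\}$, and let $W_1$ be the weak Pareto solution set on $K_1$. Then $W\subset W_1$. Every point of $W_1$ of norm less than $b+1$ belongs to $W$, so $W_1$ has no points of norm in $(b,b+1)$.

By Theorem 16, $W_1$ is connected. Since $W\ne\emptyset$, it follows that $W_1=W$. Hence the sets $E$ and $P$ are also the same for $K$ and $K_1$. Apply Theorems 10, 14(ii), and 16 on $K_1$. ∎

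Boundedness cannot be omitted, since monotone affine problems may have disconnected unbounded solution sets [23]. For smooth strongly pseudomonotone maps, however, all the hypotheses hold automatically.

**Corollary 19.** *Let each $F_i$ be $C^1$ and strongly pseudomonotone on an open convex set containing the nonempty closed convex set $K$. Then $W$ is nonempty and compact, and the conclusions of Theorem 18(ii) hold.*

*If, moreover, $K=\mathbb R^n$ and the vectors $F_1(x),\dots,F_p(x)$ have rank $p-1$ at every $x\in W$, then $W$ is homeomorphic to $\Sigma$, with the faces corresponding to the subproblems.*

*Proof.* Fix $x_0\in K$ and a common modulus $c$. Let $y$ be a weak Pareto solution on a closed convex subset of $K$ that contains $x_0$. Then $\langle F_i(y),x_0-y\rangle\ge0$ for some $i$. Hence $\langle F_i(x_0),x_0-y\rangle\ge c\|x_0-y\|^2$, and
$$
\|y-x_0\|\le\max_j\|F_j(x_0)\|/c.
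$$
Applied to $K$, this shows that $W$ is bounded. Applied to the intersection of $K$ with a large ball about $x_0$, it shows that $W$ is nonempty. Now use Proposition 5(c) and Theorem 18.

Under the rank condition, the equation $f_\xi(x)=0$ determines $\xi\in\Sigma$ for each $x\in W$. So the projection $E\to W$ is a homeomorphism. ∎

The last statement extends the topological part of the simplex theorem of [11] from gradients of strongly convex functions to strongly pseudomonotone $C^1$ maps.

## 5. Conclusions

For regularly pseudomonotone components, pseudomonotonicity of the weighted sums is not needed to determine the global topology of the solution set. A nonempty bounded weak Pareto solution set has trivial shape, and it is contractible for semialgebraic data. In the strong case it is parametrized by a simplex, and all three solution sets are contractible. If the constraint set is also compact, the gap function controls a continuous retraction onto the weak Pareto solution set.

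Two questions are left open. We do not know whether Theorem 16 holds for all continuous pseudomonotone maps, or even for all Lipschitz ones with no condition at their zeros. Nor do we know whether strict pseudomonotonicity, together with regularity, is enough for contractibility.
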